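# A CHARACTERIZATION OF THE STABILITY MARGINS OF RATE-BOUNDED LPV SYSTEMS AND OF THEIR SUM OF SQUARES BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a continuous-time Linear Parameter Varying (LPV) system with rational coefficients, in which each parameter is bounded by $\gamma$ and each rate by $\rho$. Matrix sum-of-squares (sos) relaxations give lower bounds on the stability margin $\gamma_*(\rho)$, and these bounds increase with the degree to a limit $\gamma_{\rm sos}(\rho)$. We determine which pairs of curves occur. On a compact interval of positive rates with rational endpoints, two finite positive functions are $\gamma_{\rm sos}$ and $\gamma_*$ for some system iff they are nonincreasing and lower semicomputable and the first does not exceed the second. Systems of one fixed, very large size with affine parameter dependence realize all such pairs. In particular, a single system can have a margin that no algorithm approximates to arbitrary accuracy, although the sos bounds converge to it. At a fixed rate bound this already happens for two states, if the dependence on the parameters is polynomial. Moreover, the existence of a polynomial Lyapunov matrix is undecidable even for systems that are known to be stable.

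**Keywords:** LPV systems, stability margin, parameter-dependent Lyapunov functions, sum-of-squares, computability

## 1. INTRODUCTION

Hol and Scherer (2005) showed that, under a constraint qualification, robust semi-definite programs with polynomial data are solved in the limit by Linear Matrix Inequalities (LMIs) built from sos matrices. They applied this to an LPV helicopter model and computed lower bounds on the admissible size of the parameters for given bounds on the rates. Such a computation raises three questions that the convergence theorem leaves open. Which curve do the bounds approach if the degree of the Lyapunov matrix also grows? How far is that curve from the true margin? Can a sufficient degree be read off from the data? We describe all pairs of curves that can occur, and we answer the third question in the negative.

Let $A(p)$ be an $n\times n$ polynomial matrix in $p\in\mathbb R^m$ with rational coefficients, and consider
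$$\dot z(t)=A(p(t))z(t).\tag{1}$$
For $\gamma,\rho\ge0$, a Lipschitz curve $p:[0,\infty)\to\mathbb R^m$ is *admissible* if $|p|_\infty\le\gamma$ and $|\dot p|_\infty\le\rho$ almost everywhere. We call $A$ *stable at* $(\gamma,\rho)$ if there are $M,\alpha>0$ with $|z(t)|\le Me^{-\alpha t}|z(0)|$ for all admissible curves and all solutions. By mollification, continuously differentiable curves give the same notion. The *margin* $\gamma_*(\rho)$ is the supremum of all $\gamma$ such that $A$ is stable at $(\gamma,\rho)$. Here and below $\sup\emptyset=0$.

The standard sufficient condition (Gahinet *et al.*, 1996) asks for a *Lyapunov matrix at* $(\gamma,\rho)$. By this we mean a symmetric polynomial matrix $P(p)$ with
$$P(p)\succ0,\qquad D_AP(p,q):=A^TP+PA+\sum_{k=1}^m q_k\frac{\partial P}{\partial p_k}\prec0\tag{2}$$
for $|p|_\infty\le\gamma$ and $|q|_\infty\le\rho$. By Theorem 2 of Hol and Scherer (2005), see also Scherer and Hol (2006), condition (2) holds iff
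$$\operatorname{diag}(P,-D_AP)-\epsilon I+\sum_k(p_k^2-\gamma^2)S_k+\sum_k(q_k^2-\rho^2)T_k=S_0\tag{3}$$
for some $\epsilon>0$ and sos matrices $S_0,S_k,T_k$ in $(p,q)$. With all unknown matrices of degree at most $d$, this is an LMI problem. Let $\gamma_d(\rho)$ be the supremum of all $\gamma$ for which it is feasible. Then
$$\gamma_d(\rho)\uparrow\gamma_{\rm sos}(\rho)\le\gamma_*(\rho),$$
where $\gamma_{\rm sos}(\rho)$ is the supremum of all $\gamma$ such that a Lyapunov matrix exists at $(\gamma,\rho)$.

We need two notions from computability. A set is *effectively open* if it is the union of a recursively enumerable family of open balls with rational centres and radii. Let $\mathcal I\subset(0,\infty)$ be a compact interval with rational endpoints, possibly a single point. A function $f$ on $\mathcal I$ is *lower semicomputable* if $\{(\gamma,\rho):\gamma<f(\rho)\}$ is the intersection of $\mathbb R\times\mathcal I$ with an effectively open set. For a number, this means that it is the limit of a computable increasing sequence of rationals. Such a number need not be computable (Specker, 1949).

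For constant parameters the situation is simple. The margin $\gamma_*(0)$ is algebraic or infinite, and Cramer's rule for the Lyapunov equation bounds the degree of $P$. For time-varying systems several decision problems are known to be unsolvable. Blondel and Tsitsiklis (2000) proved this for boundedness of matrix products. Ahmadi and Jungers (2016) used their result to exclude a priori bounds on the complexity of Lyapunov functions in discrete time. The preprint arXiv:2612.44214 shows that uniform stability and nonpositivity of the Lyapunov exponent are undecidable for continuous-time switched systems. Undecidability results for nonlinear polynomial vector fields are due to Korda (2026) and Shevchenko *et al.* (2026).

Undecidability of an exact test does not by itself prevent the approximation of a number: the joint spectral radius, for example, can be computed to any accuracy. The results above also do not concern rate bounds or the convex condition (2). We prove the following.

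- Finite positive functions $f_1,f_2$ on $\mathcal I$ are $\gamma_{\rm sos}$ and $\gamma_*$ for some system iff they are nonincreasing, lower semicomputable and satisfy $f_1\le f_2$. Affine systems of one fixed size suffice (Theorem 8).
- The finite positive values of $\gamma_*(1)$ for polynomial systems with two states are exactly the positive lower semicomputable numbers (Theorem 9).
- The bounds $\gamma_d(1)$ can converge to the true margin without any computable error estimate. Feasibility of (2) is undecidable even within a family of systems that share one decay estimate (Corollary 10).

A model for statements of the first kind is the description of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch (2010).

Section 2 encodes the complement of an effectively open set by a polynomial recursion. Section 3 turns this recursion into an LPV system and proves the characterization. Section 4 treats two states, and Section 5 draws the consequences for the relaxations.

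## 2. CHAINS OF A POLYNOMIAL RELATION

Throughout, $R\ge1$ is an integer, $U\subset\mathbb R^2$ is effectively open, and
$$E=[1/R,R]^2\setminus U.\tag{4}$$
A quantity is *absolute* if it depends on neither $R$ nor $U$. To *compute* an object means to obtain it by an algorithm from $R$ and a program that enumerates the balls of $U$.

We first build a recursion all of whose orbits approach every point of a Cantor set. Its nested calls follow an idea of Hooper (1966), in the spirit of the minimal Turing machine of Cassaigne *et al.* (2017). Storing words in real numbers is standard; see Blondel *et al.* (2001).

Let $C=\{\sum_{j\ge1}a_j4^{-j}:a_j\in\{0,1\}\}$, let $\ell\ge1$, and put $X=[0,1/3]^\ell$. For $a\in\{0,1\}$ and $y\in X$ write
$$ay:=\big((a+y_\ell)/4,\ y_1,\dots,y_{\ell-1}\big).$$
These two affine injections of $X$ into itself have disjoint images. Finite words act by composition. Identify the infinite word $a_1a_2\dots$ with the point of $C^\ell$ whose $i$th coordinate has the digits $a_i,a_{\ell+i},a_{2\ell+i},\dots$. On $C^\ell$, the map $y\mapsto ay$ then prefixes the letter $a$.

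An *orbit* is an infinite sequence in $X^3$ in which every step has one of the following forms, with $u,v,w\in X$:
$$\begin{array}{lll}
\text{(R1)}&(0u,\,v,\,0w)&\to\ (v,\,1u,\,00w),\\
\text{(R2)}&(1u,\,v,\,0w)&\to\ (1u,\,v,\,1w),\\
\text{(R3)}&(u,\,0v,\,1w)&\to\ (v,\,1u,\,01w),\\
\text{(R4)}&(v,\,1u,\,10w)&\to\ (u,\,0v,\,0w),\\
\text{(R5)}&(v,\,1u,\,11w)&\to\ (0u,\,v,\,1w).
\end{array}$$

**Lemma 1.** There is an orbit in $(C^\ell)^3$. For every orbit in $X^3$, the closure of the set of its third components contains $C^\ell$.

**Proof.** Exactly one rule applies to each triple of infinite words, and it produces another such triple. This proves the first claim.

We next show that along an orbit of infinite words, every finite word occurs as a prefix of the third component. We claim that for all $j\ge0$ the rules lead
$$\text{from }(0^j1u,\,1v,\,0w)\quad\text{to}\quad(0^j1u,\,1v,\,1w),\tag{5}$$
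and that on the way the third component takes the values $s0w$ and $s1w$ for all words $s$ of length at most $j$.

For $j=0$ this is (R2). If the claim holds for $i$, we may enclose (5) between (R1) and (R4), or between (R3) and (R5). This gives the composite moves
$$\begin{array}{ll}
\mathrm{Up}_i:&(0u,\,0^i1v,\,0w)\ \to\ (u,\,0^{i+1}1v,\,0w),\\
\mathrm{Down}_i:&(u,\,0^{i+1}1v,\,1w)\ \to\ (0u,\,0^i1v,\,1w).
\end{array}$$
During these moves the third component takes all values $s0w$, respectively $s1w$, with $s$ of length at most $i+1$. The sequence $\mathrm{Up}_0,\dots,\mathrm{Up}_{j-1}$, (R2), $\mathrm{Down}_{j-1},\dots,\mathrm{Down}_0$ now proves the claim for $j$ by induction.

It remains to see that each orbit contains composite moves of arbitrarily large index. Consider the number $i$ of leading zeros of the second component. If $1\le i<\infty$, then $\mathrm{Up}_i$ or $\mathrm{Down}_{i-1}$ starts after at most one use of (R2). If $i=\infty$, the orbit reaches a triple $(0^\infty,1u,0w)$ within two steps, and $\mathrm{Up}_0,\mathrm{Up}_1,\dots$ follow. So we only have to exclude that $i$ has a finite maximum.

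Suppose the maximum is attained at $(u,0^i1v,w)$. The move $\mathrm{Up}_i$ is impossible by maximality. After at most one use of (R2), Down moves therefore lead to $(0^iu,1v,1w')$. Rule (R4) would again violate maximality. Hence (R5) applies and gives $(0v,0^iu,1w'')$, and $u$ must begin with $1$. Further Down moves lead to $(0^{i+1}v,u,1w'')$. Now (R4) or (R5) produces at least $i+1$ leading zeros in the second component, a contradiction.

Finally consider an arbitrary orbit in $X^3$. Assign to each $y\in X$ an infinite word $[y]$ by the rules $[ay]=a[y]$, and $[y]=0^\infty$ for $y\notin0X\cup1X$. This maps orbits to orbits. If $[y]$ begins with $s1$, then $y\in sX$. Thus the third component visits every set $sX$. Each point of $C^\ell$ lies in such sets of arbitrarily small diameter. ∎

The next step tests membership in $U$ by an open condition on $C^\ell$. That fractal sets encode the integers is familiar in model theory (Hieronymi and Miller, 2020). Here we need a version that uses only strict inequalities.

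We use the Davis–Putnam–Robinson–Matiyasevich theorem in its universal form (Matiyasevich, 1993). From a program enumerating a set $W\subset\mathbb N^4$ one can compute an integer polynomial $H(\nu_1,\dots,\nu_r)$ such that $W$ is the projection of its zero set in $\mathbb N^r$ onto the first four coordinates. The number $r$ and a bound on the degree do not depend on $W$.

**Lemma 2.** For an absolute $\ell$, one can compute a system of strict rational polynomial inequalities in $(e,y)\in\mathbb R^2\times\mathbb R^\ell$ with the following property. A point $e\in[0,R]^2$ belongs to $U$ iff the system has a solution $y\in C^\ell$. The number of inequalities and a bound on their degrees are absolute.

**Proof.** Enumerate the rational balls with nonnegative centres that lie inside one of the balls of $U$. This gives a recursively enumerable set $W\subset\mathbb N^4$ such that $e\in[0,R]^2$ lies in $U$ iff $(\nu_3e_1-\nu_1)^2+(\nu_3e_2-\nu_2)^2<\nu_4^2$ for some $\nu\in W$. With $H$ as above, put
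$$f(e,\nu)=\nu_4^2\big(1-H(\nu)^2\big)-(\nu_3e_1-\nu_1)^2-(\nu_3e_2-\nu_2)^2.$$
Then $e\in U$ iff $f(e,\nu)>0$ for some $\nu\in\mathbb N^r$.

Let $D$ be an absolute bound on $\deg f$. Compute an integer $\Lambda\ge1$ with
$$|f(e,\nu)-f(e,\nu')|\le\Lambda T^D|\nu-\nu'|_\infty$$
for all $T\ge1$, $e\in[0,R]^2$ and $\nu,\nu'\in[0,T]^r$.

Take $\ell=4r+2$ and $y=(\sigma,\tau,a,a',b,b')$ with $a,a',b,b'\in\mathbb R^r$. With $\eta=\frac13(\sigma/4)^{D+3}$, the system is
$$\begin{gathered}
\sigma>0,\qquad|3\tau-\sigma|<\eta,\qquad f\big(e,(a+2b)/\sigma\big)>\Lambda\sigma,\\
|a_i+\tau-a_i'|<\eta,\qquad|b_i+\tau-b_i'|<\eta\qquad(i=1,\dots,r).
\end{gathered}\tag{6}$$
The third inequality becomes polynomial after multiplication by $\sigma^D$.

Suppose $f(e,\nu)>0$ with $\nu\in\mathbb N^r$. For large $N$ take $\sigma=4^{-N}$ and $\tau=\sigma/3$. Split the base-4 digits so that $4^{-N}\nu_i=a_i+2b_i$, where $a_i,b_i\in C$ have no nonzero digit after position $N$. Then $a_i'=a_i+\tau$ and $b_i'=b_i+\tau$ lie in $C$, and (6) holds.

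Conversely, let $y\in C^\ell$ satisfy (6). Write $\sigma[j]$ for the $j$th digit of $\sigma$, and likewise for the other coordinates. Let $N$ be the position of the first nonzero digit of $\sigma$, and put $M=(D+3)N$. Then $\eta<4^{-M}/3$.

If $\delta_j$ are integers with $|\delta_j|\le2$ and $|\sum_{j\ge0}\delta_j4^{-j}|<4^{-M}/3$, then $\delta_j=0$ for all $j\le M$. Indeed, a first nonzero term at position $j$ makes the sum at least $4^{-j}/3$ in modulus. Applied to $4\tau-\tau-\sigma$, this gives
$$\tau[1]=0,\qquad\tau[j+1]=\tau[j]+\sigma[j]\quad(1\le j\le M).$$
Hence $\tau[j]=1$ and $\sigma[j]=0$ for $N<j\le M$. Applied to the second line of (6), it then gives $a_i[j]=b_i[j]=0$ in the same range. Therefore
$$4^N\sigma=1+\epsilon_0,\qquad4^N(a_i+2b_i)=\nu_i+\epsilon_i,$$
with integers $0\le\nu_i<4^N$ and $0\le\epsilon_0,\epsilon_i\le4^{N-M}$.

The vector $\nu'=(a+2b)/\sigma$ thus lies in $[0,4^N]^r$ and satisfies $|\nu'-\nu|_\infty\le4^{2N-M}$. It follows that $|f(e,\nu)-f(e,\nu')|\le\Lambda4^{-N}\le\Lambda\sigma$. So $f(e,\nu)>0$ and $e\in U$. ∎

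A *chain* of a polynomial $g$ on $\mathbb R^k\times\mathbb R^k$ is an infinite sequence $x^0,x^1,\dots$ in $\mathbb R^k$ with $g(x^j,x^{j+1})=0$ for all $j$.

**Proposition 3.** For an absolute $k$, one can compute a rational polynomial $g\ge0$ on $\mathbb R^k\times\mathbb R^k$, with an absolute degree bound, such that:

1. along every chain the first two coordinates are constant and form a point $e\in E$;
2. every $e\in E$ arises in this way from a chain in $[0,R]^k$.

**Proof.** Relate $(e,u,v,w)$ to $(e',u',v',w')$ if the following three conditions hold:

- $e=e'\in[1/R,R]^2$;
- $(u,v,w)\to(u',v',w')$ is an instance of one of (R1)–(R5);
- $(e,w)$ violates at least one inequality of Lemma 2.

If $e\in E$, an orbit in $(C^\ell)^3$ gives an infinite sequence of related points. If $e\in U\cap[1/R,R]^2$, the solutions $y$ of (6) form an open set that meets $C^\ell$. By Lemma 1 the third component of every orbit enters this set, so no infinite sequence exists.

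The maps $y\mapsto ay$ extend to affine bijections of $\mathbb R^\ell$, so each rule is described by affine equations and non-strict affine inequalities. The relation is therefore a finite union of bounded sets, each given by polynomial equations and inequalities $h\ge0$.

Replace each inequality by $h=K\sigma^2$. Here $K$ is a positive integer that bounds $h$ on the relation, and $\sigma$ is a new coordinate appended to $(e,u,v,w)$. For each set of the union form the sum of the squares of its equations, and let $g$ be the product of these sums. Every chain of $g$ projects to a sequence of related points. Conversely, every such sequence lifts to a chain whose new coordinates lie in $[0,1]$. ∎

## 3. REALIZATION OF MARGIN CURVES

Our systems satisfy $A+A^T\preceq0$, so stability can only fail through motions that lose no energy. This viewpoint is well known for switched systems (Balde and Jouan, 2011). We shall arrange that the lossless motions are the chains of $g$.

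When there is no lossless motion we need a polynomial Lyapunov matrix. It will come from the following alternative, a variant of the duality arguments of Sullivan (1976) and Vinter (1993).

**Lemma 4.** Let $\Delta,Q\subset\mathbb R^m$ be compact, with $Q$ convex. Let $h(p,q)$ be a polynomial vector that is affine in $q$. Suppose that no Lipschitz curve $p:[0,\infty)\to\Delta$ satisfies $\dot p\in Q$ and $h(p,\dot p)=0$ almost everywhere. Then there are a polynomial $\phi$ and a polynomial vector $\lambda$ with
$$\nabla\phi(p)^Tq+\lambda(p)^Th(p,q)<0\quad\text{on }\Delta\times Q.\tag{7}$$

**Proof.** We may assume that $\Delta\times Q$ is nonempty. The left-hand sides of (7) form a linear subspace of the continuous functions on $\Delta\times Q$. Suppose it contains no strictly negative function. By the Hahn–Banach and Riesz theorems there is a probability measure $\mu$ on $\Delta\times Q$ with
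$$\int\nabla\phi(p)^Tq\,d\mu=0,\qquad\int\lambda(p)^Th(p,q)\,d\mu=0.\tag{8}$$
By polynomial approximation, (8) holds for all smooth $\phi$ and $\lambda$.

Let $\kappa$ be the centred Gaussian density with covariance $\epsilon^2I$, and define
$$w(p)=\int\kappa(p-p')\,d\mu(p',q),\qquad v(p)=\frac1{w(p)}\int\kappa(p-p')\,q\,d\mu(p',q).$$
The field $v$ is smooth and takes values in $Q$. The first identity in (8) gives $\operatorname{div}(wv)=0$. So the flow of $v$ is complete and preserves the probability measure $w\,dp$. Since $h$ is affine in $q$, the second identity gives
$$w(p)\,h(p,v(p))=\int\kappa(p-p')\big(h(p,q)-h(p',q)\big)\,d\mu(p',q).$$
Consequently the defect $\delta(p)=|h(p,v(p))|+\operatorname{dist}(p,\Delta)$ satisfies $\eta_\epsilon:=\int\delta w\,dp\to0$ as $\epsilon\to0$.

By invariance and Tonelli's theorem, some integral curve $p_\epsilon$ of $v$ obeys
$$\int_0^\infty e^{-t}\delta(p_\epsilon(t))\,dt\le\eta_\epsilon.$$
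These curves are uniformly Lipschitz, and the last estimate bounds their initial points. A subsequence converges locally uniformly to a curve $p$ in $\Delta$, and the derivatives converge weak-star. Convexity gives $\dot p\in Q$ almost everywhere. Since $h$ is affine in $q$, we also get $h(p,\dot p)=0$ almost everywhere. This contradicts the hypothesis. ∎

For $V=z^TP(p)z$ we write $\dot V=z^TD_AP(p,q)z$, regarded as a function of $(p,q,z)$. We combine such functions as in Matrosov's method (Loría *et al.*, 2005), using an elementary fact.

**(F)** If $F_1\le0$ and $F_2$ are continuous on a compact set, and $F_2<0$ wherever $F_1=0$, then $MF_1+F_2<0$ for all large $M$.

Now let $\psi(\xi,\dot\xi)=0$ be a system of rational polynomial equations for $\xi\in\mathbb R^l$ that is affine in $\dot\xi$. Since $I+\xi\xi^T$ is invertible, it can be written in the variables $p=(\xi,\omega)\in\mathbb R^{2l}$ as
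$$\dot\xi=(I+\xi\xi^T)\omega,\qquad\tilde\psi(p):=\psi\big(\xi,(I+\xi\xi^T)\omega\big)=0.\tag{9}$$

**Lemma 5.** From $\psi$ one can construct a rational affine matrix $A(p)$ with $A+A^T\preceq0$. Its size depends only on $l$, on the number of equations and on a bound for their degrees. For all compact boxes $\Delta,Q\subset\mathbb R^{2l}$ the following holds.

1. If (9) has a Lipschitz solution $p:[0,\infty)\to\Delta$ with $\dot p\in Q$, then (1) has a solution with $|z|\equiv1$ for this $p$.
2. Otherwise some polynomial matrix $P$ satisfies (2) on $\Delta\times Q$.

**Proof.** Let $N\ge1$ bound the degree of $\tilde\psi$ in $\xi$. Index the entries of $\zeta\in(\mathbb R^{l+1})^{\otimes N}$ by $\mathbf i\in\{0,\dots,l\}^N$. Write $\zeta_0$ for the entry $(0,\dots,0)$ and $\zeta_i$ for the entry $(i,0,\dots,0)$.

Define an affine matrix $L(p)$ with two groups of rows. For each $\mathbf i\ne0$, the first group contains the form $\zeta_{\mathbf i}-\xi_i\zeta_{\mathbf i'}$. Here $i$ is the first nonzero entry of $\mathbf i$, and $\mathbf i'$ results from replacing that entry by $0$. The second group is obtained from $\tilde\psi$ by replacing each monomial in $\xi$, including $1$, by the entry of $\zeta$ at a position where $(1,\xi)^{\otimes N}$ has that monomial. Its coefficients are affine in $\omega$. Then
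$$L(p)\zeta=0\iff\zeta=\zeta_0\,(1,\xi)^{\otimes N}\ \text{ and }\ \zeta_0\tilde\psi(p)=0.\tag{10}$$
Put
$$\Omega_1=\begin{pmatrix}0&-\omega^T\\\omega&0\end{pmatrix},\qquad
\Omega=\sum_{j=1}^NI^{\otimes(j-1)}\otimes\Omega_1\otimes I^{\otimes(N-j)},$$
and, with $z=(\zeta,\chi)$,
$$A=\begin{pmatrix}\Omega&-L^T\\L&-I\end{pmatrix}.\tag{11}$$
Since $\Omega$ is skew-symmetric, $V_1=|z|^2$ satisfies $\dot V_1=-2|\chi|^2$.

If $p$ solves (9), differentiation shows that $u=(1,\xi)/\sqrt{1+|\xi|^2}$ satisfies $\dot u=\Omega_1u$. By (10), $z=(u^{\otimes N},0)$ solves (1). This proves the first claim.

For the second claim, apply Lemma 4 to the set $\{p\in\Delta:\tilde\psi(p)=0\}$ and to $h=q_\xi-(I+\xi\xi^T)\omega$, where $q_\xi$ is the $\xi$-part of $q$. With the resulting $\phi$ and $\lambda$ define
$$V_2=-\chi^TL(p)\zeta,\qquad
V_3=\phi(p)|z|^2+(1+|\xi|^2)^N\zeta_0\sum_{i=1}^l\lambda_i(p)(\xi_i\zeta_0-\zeta_i).$$
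We work on the compact set given by $p\in\Delta$, $q\in Q$ and $|z|=1$. Where $\chi=0$, we have $\dot V_2=-|L\zeta|^2$.

Where also $L\zeta=0$, (10) gives $\tilde\psi(p)=0$, $\zeta_i=\xi_i\zeta_0$ and $(1+|\xi|^2)^N\zeta_0^2=1$. At these points
$$\dot\zeta_0=-N(\omega^T\xi)\zeta_0,\qquad\dot\zeta_i=\big(\omega_i-(N-1)(\omega^T\xi)\xi_i\big)\zeta_0.$$
The derivative of $\xi_i\zeta_0-\zeta_i$ therefore equals $\zeta_0h_i$, and
$$\dot V_3=\nabla\phi^Tq+\lambda^Th<0.$$

By (F), the derivative of $M_2V_2+V_3$ is negative on $\{\chi=0\}$ for some $M_2$. By (F) again, $V=M_1V_1+M_2V_2+V_3$ has negative derivative everywhere for all large $M_1$. For large $M_1$ it is also positive definite on $\Delta$. It is quadratic in $z$ and polynomial in $p$. ∎

We first treat the case in which the Lyapunov test is exact. For $E$ as in (4), let
$$E^+=\{(\gamma,\rho):\gamma\ge e_1\text{ and }\rho\ge e_2\text{ for some }e\in E\}.$$

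**Theorem 6.** One can compute a rational affine matrix $A_E$, with absolute dimensions $n$ and $m$ and with $A_E+A_E^T\preceq0$, such that for all $\gamma,\rho\ge0$:

1. if $(\gamma,\rho)\in E^+$, then $A_E$ is not stable at $(\gamma,\rho)$;
2. if $(\gamma,\rho)\notin E^+$, then $A_E$ has a Lyapunov matrix at $(\gamma,\rho)$.

**Proof.** Take $g$ from Proposition 3. As in Branicky (1995), a clock $(c,s)$ will update two registers $x,y\in\mathbb R^k$ in turn. Two further variables $r_1,r_2$ will compare the chain with the bounds $\gamma,\rho$. Let $\xi=(r_1,r_2,c,s,x,y,a,b)$ with $a,b\in\mathbb R^4$, and put
$$(\beta_1,\beta_2,\beta_3,\beta_4)=(s,\,-s,\,-2c-1,\,2c-1).$$
The equations $\psi=0$ are
$$\begin{gathered}
c^2+s^2=1,\qquad\dot c=-R^2s,\qquad\dot s=R^2c,\\
r_1=x_1,\qquad R^2r_2=x_2s,\qquad a_j^2-b_j^2=\beta_j\quad(j=1,\dots,4),\\
a_1\dot x=0,\qquad a_2\dot y=0,\qquad a_3\,g(x,y)=0,\qquad a_4\,g(y,x)=0.
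\end{gathered}\tag{12}$$

*Every solution carries a chain.* For a Lipschitz solution on $[0,\infty)$ we have $(c,s)=(\cos\theta,\sin\theta)$ with $\dot\theta=R^2$. Moreover $a_j\ne0$ whenever $\beta_j>0$. Hence $x$ has a constant value $x^j$ for $\theta\in[2j\pi,(2j+1)\pi]$, and $y$ has a constant value $y^j$ for $\theta\in[(2j+1)\pi,(2j+2)\pi]$. At the endpoints of these intervals, (12) gives $g(x^j,y^j)=0$ and $g(y^j,x^{j+1})=0$.

We obtain a chain, and thus a point $e\in E$. On the intervals of the first kind, $r_1=e_1$ and $\dot r_2=e_2\cos\theta$. Therefore
$$\sup|r_1|\ge e_1,\qquad\operatorname{ess\,sup}|\dot r_2|\ge e_2.\tag{13}$$

*Every $e\in E$ gives a smooth solution.* Choose a chain in $[0,R]^k$ that belongs to $e$. Start at $\theta=\pi$ with its first two elements in $x$ and $y$. Whenever $|c|\le1/4$, move one register to the next unused element of the chain, along a segment and with a fixed smooth time profile. Move $x$ if $s<0$, and move $y$ if $s>0$. Then $g(x,y)=0$ for $c\le-1/4$, and $g(y,x)=0$ for $c\ge1/4$.

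Fix a smooth function $\vartheta$ that equals $0$ on $(-\infty,-1/4]$ and $2$ on $[0,\infty)$. Put $a_j=\vartheta(\beta_j)$ and $b_j=(a_j^2-\beta_j)^{1/2}$. The radicand is positive because $\beta_j\le1$. All equations in (12) now hold, with
$$r_1\equiv e_1,\qquad|r_2|\le1/R,\qquad|\dot r_2|\le e_2.$$
The functions $\xi,\dot\xi,\ddot\xi$ have explicit bounds in terms of $R$. Hence we can compute an integer $\Gamma$, independent of $e$, that bounds all coordinates of $p=(\xi,\omega)$ and of $\dot p$.

*Scaling.* Let $A$ be the matrix of Lemma 5 for (12). As the parameters of $A_E$ take $r_1$, $r_2$, and all other coordinates of $p$ divided by $R\Gamma$. Bounds $\gamma,\rho$ on the new parameters describe boxes $\Delta,Q$ in the old ones. Since $e_1,e_2\ge1/R$, the solution just constructed is admissible at $(e_1,e_2)$. Together with (13), this shows that (9) has an admissible solution iff $(\gamma,\rho)\in E^+$. Lemma 5 finishes the proof. ∎

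To separate $\gamma_{\rm sos}$ from $\gamma_*$, we need an operation that stabilizes a system without creating a Lyapunov matrix.

**Lemma 7.** There is a $12\times12$ affine matrix $B(\xi)$, $\xi\in\mathbb R^2$, with integer coefficients and the following property. If $A+A^T\preceq0$ and
$$A^\sharp(p,\xi)=A(p)\otimes I_{12}+I_n\otimes B(R\xi),$$
then:

1. $A^\sharp$ is stable at every $(\gamma,\rho)$, with constants $M,\alpha$ that do not depend on $A$;
2. if $A$ has a Lyapunov matrix at $(\gamma,\rho)$, then so has $A^\sharp$;
3. the converse of the second statement holds if $\gamma,\rho\ge1/R$.

**Proof.** Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $\Sigma=\operatorname{diag}(1,-1)$. Let $B$ have the form (11) with
$$\Omega=\operatorname{diag}(0,J)\otimes\Sigma+I_3\otimes J,\qquad
L(\xi)=\begin{pmatrix}\xi_1&-1&0\\\xi_2&0&-1\\-1&\xi_1&\xi_2\end{pmatrix}\otimes I_2.$$
Here $\Omega$ is skew-symmetric, so $B+B^T\preceq0$.

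Suppose that $B$ is not stable at some $(\gamma,\rho)$. For each $T$, the norms of its transition matrices over $[0,T]$ then have supremum $1$. So there are admissible curves with solutions satisfying $|z_j(0)|=1$ and $|z_j(j)|\ge1-1/j$. By the Arzelà–Ascoli theorem, some admissible $\xi$ has a solution with $|z|\equiv1$.

For this solution $\chi=0$ and $L\zeta=0$. Thus $\zeta=(1,\xi)\otimes\zeta_0$ with $|\xi|=1$ and $0\ne\zeta_0\in\mathbb R^2$. The equation $\dot\zeta=\Omega\zeta$ becomes
$$\dot\zeta_0=J\zeta_0,\qquad\dot\xi\otimes\zeta_0=J\xi\otimes\Sigma\zeta_0.$$
By the first equation $\zeta_0$ rotates. By the second it is an eigenvector of $\Sigma$ at almost all times. This is impossible, so $B$ is stable at every $(\gamma,\rho)$.

The transition matrix of $A^\sharp$ is the Kronecker product of those of $A$ and $B(R\,\cdot)$, and the former has norm at most $1$. This proves the first claim. The second follows from
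$$D_{A^\sharp}(P\otimes I)=D_AP\otimes I+P\otimes(B+B^T).$$

For the third claim put $o(\theta)=(\cos\theta,\sin\theta)$, $u_+=(1,0)$, $u_-=(0,1)$, and
$$w_\pm(\theta)=\big((1,o(\theta))\otimes u_\pm,\ 0\big)\in\mathbb R^{12},\qquad W_\pm=I_n\otimes w_\pm.$$
With a prime denoting $d/d\theta$, we have $B(o)w_\pm=\pm w_\pm'\pm w_\mp$. At $\xi=o(\theta)/R$ this gives
$$A^\sharp W_\pm=W_\pm A\pm W_\pm'\pm W_\mp.$$

Let $P^\sharp$ be a Lyapunov matrix of $A^\sharp$. Put $\Pi=P^\sharp(p,o(\theta)/R)$ and $P_\pm=W_\pm^T\Pi W_\pm\succ0$. Evaluate $D_{A^\sharp}P^\sharp\prec0$ at the parameter $(p,o/R)$ and the rate $(q,\pm o'/R)$, which are allowed because $\gamma,\rho\ge1/R$. Congruence with $W_\pm$ yields
$$D_AP_\pm\ \pm\ \partial_\theta P_\pm\ \pm\ \big(W_+^T\Pi W_-+W_-^T\Pi W_+\big)\prec0.$$
Add the two inequalities and integrate over $\theta\in[0,2\pi]$. The third terms cancel, and the second terms integrate to zero. Hence $\int_0^{2\pi}(P_++P_-)\,d\theta$ is a Lyapunov matrix of $A$. ∎

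We can now prove the main result.

**Theorem 8.** There are integers $n_0,m_0$ with the following property. Let $\mathcal I\subset(0,\infty)$ be a compact interval with rational endpoints, and let $f_1,f_2:\mathcal I\to(0,\infty)$. Then the following statements are equivalent.

1. Some rational polynomial system (1) has $\gamma_{\rm sos}=f_1$ and $\gamma_*=f_2$ on $\mathcal I$.
2. The functions $f_1,f_2$ are nonincreasing and lower semicomputable, and $f_1\le f_2$.
3. Some rational affine system with $n_0$ states and $m_0$ parameters has $\gamma_{\rm sos}=f_1$ and $\gamma_*=f_2$ on $\mathcal I$, and its matrix $A(p)$ is Hurwitz for every $p\in\mathbb R^{m_0}$.

**Proof.** Clearly 3 implies 1.

Assume 1. Monotonicity and $f_1\le f_2$ are immediate. The inequalities (2) survive a small change of the coefficients of $P$ and a small increase of $\gamma$ and $\rho$. So, for $\rho\in\mathcal I$, we have $\gamma<\gamma_{\rm sos}(\rho)$ iff there are rationals $\gamma'>\max(\gamma,0)$ and $\rho'>\rho$ and a rational Lyapunov matrix at $(\gamma',\rho')$. Quantifier elimination decides (2) for given rational data. Hence $f_1$ is lower semicomputable.

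For $f_2$, let $M_T(\gamma,\rho)$ be the supremum of the norms of the transition matrices over $[0,T]$. Admissibility is invariant under time shifts, so stability is equivalent to $M_T<1$ for some positive integer $T$. The admissible curves on $[0,T]$ are exactly the curves
$$t\mapsto\operatorname{sat}_\gamma\big(\gamma u+\rho v(t)\big),\qquad|u|_\infty\le1,\quad v(0)=0,\quad|\dot v|_\infty\le1,$$
where $\operatorname{sat}_\gamma$ clips each coordinate to $[-\gamma,\gamma]$. By Gronwall's inequality $M_T$ is continuous in $(\gamma,\rho)$. It is computable at rational points, because the pairs $(u,v)$ have explicit finite nets in the uniform norm. So the rational $(\gamma',\rho')$ at which $A$ is stable can be enumerated, and the previous argument applies. This proves 2.

Assume 2. By monotonicity we can choose $R$ so that $[1/R,R]$ contains $\mathcal I$ and all values of $f_1$ and $f_2$. The sets
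$$E_i=\{(\gamma,\rho)\in[1/R,R]\times\mathcal I:\gamma\ge f_i(\rho)\}$$
have the form (4). Again by monotonicity, for $\rho\in\mathcal I$ we have $(\gamma,\rho)\in E_i^+$ iff $\gamma\ge f_i(\rho)$. Put
$$A=\operatorname{diag}\big(A_{E_1}^\sharp,\ A_{E_2}\big),$$
with separate parameters in the two blocks. Its dimensions are absolute.

The first block is always stable, so $\gamma_*=f_2$ on $\mathcal I$ by Theorem 6.

The matrix $A$ has a Lyapunov matrix iff both blocks have one. For the "only if" part, take a diagonal block of $P$ and set the other block's parameters and rates to zero. By Theorem 6 and Lemma 7, both blocks have one iff $\gamma<\min(f_1(\rho),f_2(\rho))=f_1(\rho)$. Thus $\gamma_{\rm sos}=f_1$ on $\mathcal I$.

Finally, $(\gamma,0)\notin E_i^+$ for every $\gamma$. So $A$ has a Lyapunov matrix at every $(\gamma,0)$, and every $A(p)$ is Hurwitz. ∎

## 4. SECOND-ORDER SYSTEMS

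For $n=1$, stability means that $A(p)<0$ on the box, so the margin is algebraic or infinite. With one more state, every value allowed by Theorem 8 occurs at the rate bound $\rho=1$. In this construction the state only keeps a clock running, and the rate bounds hold the registers fixed.

**Theorem 9.** A number $\gamma_0\in(0,\infty)$ equals $\gamma_*(1)$ for some $2\times2$ rational polynomial matrix $A(p)$ iff it is lower semicomputable. In that case one can also achieve $\gamma_{\rm sos}(1)=\gamma_0$, with absolute bounds on the number of parameters and on the degree of $A$.

**Proof.** Necessity was shown in the proof of Theorem 8; that part of the argument does not involve $f_1$.

For rational $\delta>0$, replacing $A(p)$ by $\delta^{-1}A(p/\delta)$ multiplies both $\gamma_*(1)$ and $\gamma_{\rm sos}(1)$ by $\delta$. We may therefore assume $\gamma_0\ge2$. Choose an integer $R\ge\gamma_0$, and let $g$ belong to $E=[\gamma_0,R]\times\{1\}$, which has the form (4).

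The parameters are $c\in\mathbb R^2$, $x^\pm,y^\pm\in\mathbb R^k$, $r,\omega\in\mathbb R$ and $\sigma\in\mathbb R^4$. Write $x=R(x^+-x^-)/2$, $y=R(y^+-y^-)/2$, and
$$\beta=\big(1-c_1^2,\ \ 1-c_2^2,\ \ (1-2c_1c_2)\,g(y,x),\ \ (1+2c_1c_2)\,g(x,y)\big).$$
With a large integer $K$, fixed below, let $Z(p)$ be the sum of the squared residuals of the equations
$$\begin{gathered}
x_i^++x_i^-=2c_1,\qquad y_i^++y_i^-=2c_2,\qquad r=x_1,\\
\beta_1\beta_2=0,\qquad\omega|c|^2=1,\qquad\beta_j^3=K^2\sigma_j^2.
\end{gathered}$$
We claim that a curve that is admissible at $(\gamma,1)$ and satisfies
$$Z(p)=0,\qquad(Jc)^T\dot c=1\tag{14}$$
exists iff $\gamma\ge\gamma_0$.

Consider such a curve. All $\beta_j$ are nonnegative and $\beta_1\beta_2=0$, so $c$ lies on the boundary of $[-1,1]^2$. By (14) it runs counterclockwise at unit speed. On a horizontal edge we have $\dot x_i^++\dot x_i^-=\pm2$. Both rates have modulus at most $1$, so they coincide and $x$ is constant. In the same way $y$ is constant on vertical edges.

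A vertical edge ends at a corner with $c_1c_2=1$. There $\beta_3\ge0$ and $g\ge0$ force $g(y,x)=0$. A horizontal edge ends at a corner with $c_1c_2=-1$, where $g(x,y)=0$. The successive constant values therefore form a chain. Hence $r\ge\gamma_0$ on horizontal edges, and $\gamma\ge\gamma_0$.

Conversely, take a chain in $[0,R]^k$ with $e=(\gamma_0,1)$, and let $c$ run as above. Move $x$ to the next element of the chain at constant velocity during the middle half of each vertical edge. Do the same with $y$ on horizontal edges. Each move takes one unit of time, and it occurs exactly while $|c_1c_2|\le1/2$. So $\beta_j\ge0$ at all times. Put
$$x_i^\pm=c_1\pm x_i/R,\quad y_i^\pm=c_2\pm y_i/R,\quad r=\gamma_0,\quad\omega=|c|^{-2},\quad\sigma_j=\beta_j^{3/2}/K.$$
For large $K$ all rates have modulus at most $1$, and all parameters except $r$ have modulus at most $2$. This proves the claim.

Now define
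$$A(p)=\omega J-(Jc)(Jc)^T-Z(p)I_2.$$
Along a curve satisfying (14), the vector $c$ has angular velocity $\omega$, so $z=c/|c|$ solves (1). Thus $A$ is not stable at $(\gamma_0,1)$.

For $\gamma<\gamma_0$, apply Lemma 4 to $\Delta=\{|p|_\infty\le\gamma,\ Z=0\}$, $Q=\{|q|_\infty\le1\}$ and $h=1-(Jc)^Tq_c$. Put
$$V_1=|z|^2,\qquad V_2=\phi(p)|z|^2+\lambda(p)\,(c^Tz)\,\big((Jc)^Tz\big).$$
Then $\dot V_1=-2((Jc)^Tz)^2-2Z|z|^2\le0$. Where $\dot V_1=0$ and $|z|=1$, we have $Z=0$ and $z=ac$ with $a^2|c|^2=1$. At these points the derivative of $(Jc)^Tz$ is
$$(Jq_c)^Tz+\omega c^Tz=ah.$$
Hence $\dot V_2=\nabla\phi^Tq+\lambda h<0$ there. By (F), $MV_1+V_2$ gives a Lyapunov matrix at $(\gamma,1)$ for large $M$. ∎

## 5. APPLICATION

At each fixed degree, the size of the LMI (3) is known in advance. The results above show that the required degree is not.

**Corollary 10.** The following statements hold for rational affine systems of suitable fixed dimensions.

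1. There is a system with $\gamma_d(1)\uparrow\gamma_*(1)<\infty$ for which no computable sequence of rational upper bounds converges to $\gamma_*(1)$. In particular, no computable sequence $\epsilon_d\to0$ satisfies $\gamma_*(1)-\gamma_d(1)\le\epsilon_d$ for all $d$.
2. No algorithm distinguishes the systems with $\gamma_{\rm sos}(1)=\gamma_*(1)=1$ from those with $\gamma_{\rm sos}(1)=\gamma_*(1)=\infty$.
3. There is a computable family of systems, all stable at $(1,1)$ with the same constants $M,\alpha$, for which the existence of a Lyapunov matrix at $(1,1)$ is undecidable. Among the members that have one, its least degree is not bounded by any total computable function of the data.

**Proof.** Apply Theorem 8 with $\mathcal I=\{1\}$ and with $f_1=f_2$ equal to a positive lower semicomputable number that is not computable. Computable upper bounds converging to this number would make it computable. The numbers $\gamma_d(1)$ are algebraic and can be computed by quantifier elimination, so a sequence $\epsilon_d$ would provide such upper bounds. This proves the first statement.

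Given a Turing machine, take $R=1$ and let the program for $U$ list a ball around $(1,1)$ when the machine halts. Then $E=\emptyset$ if the machine halts, and $E=\{(1,1)\}$ otherwise. The systems $A_E$ of Theorem 6 prove the second statement.

By Lemma 7, the systems $A_E^\sharp$ are stable at $(1,1)$ with common constants. They have a Lyapunov matrix there iff the machine halts. The existence of a Lyapunov matrix of a given degree is decidable by quantifier elimination. A computable degree bound would therefore solve the halting problem. ∎

**Remark.** The margin can also be noncomputable when there is no rate bound. For measurable parameter curves, the margin of $A_E$ with $E\ne\emptyset$ equals $\min\{e_1:e\in E\}$, which can be any positive lower semicomputable number.

Indeed, it is at most this number by Theorem 6. Conversely, suppose that stability fails for measurable curves with $|p|_\infty\le\gamma$. Since $A_E$ is affine, the compactness argument of Lemma 7 works with weak-star limits of the parameter curves and gives a solution with $|z|\equiv1$. Then $\chi=0$, and $L\zeta=0$ almost everywhere. By (10), $\zeta_0$ is bounded away from zero and $\xi_i=\zeta_i/\zeta_0$ is Lipschitz after a change on a null set. The formulas for $\dot\zeta_0$ and $\dot\zeta_i$ give (9). Now (13) yields $\gamma\ge e_1$ for some $e\in E$.

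These are worst-case results. The affine systems have very many states, and the second-order systems have many parameters and high degree. All of them satisfy $A+A^T\preceq0$, so beyond the margin they lose decay but do not grow. We make no claim about generic data, a single parameter, Euclidean balls of parameters, or discrete time.

## 6. REFERENCES

Ahmadi, A.A. and R.M. Jungers (2016). Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Anal. Hybrid Syst.* **21**, 118–129.

arXiv:2612.44214. Uniform stability of continuous-time switched linear systems is undecidable. Preprint.

Balde, M. and P. Jouan (2011). Geometry of the limit sets of linear switched systems. *SIAM J. Control Optim.* **49**, 1048–1063.

Blondel, V.D., O. Bournez, P. Koiran and J.N. Tsitsiklis (2001). The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci.* **62**, 442–462.

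Blondel, V.D. and J.N. Tsitsiklis (2000). The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* **41**, 135–140.

Branicky, M.S. (1995). Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.* **138**, 67–100.

Cassaigne, J., N. Ollinger and R. Torres-Avilés (2017). A small minimal aperiodic reversible Turing machine. *J. Comput. System Sci.* **84**, 288–301.

Gahinet, P., P. Apkarian and M. Chilali (1996). Affine parameter-dependent Lyapunov functions and real parametric uncertainty. *IEEE Trans. Aut. Contr.* **41**, 436–442.

Hieronymi, P. and C. Miller (2020). Metric dimensions and tameness in expansions of the real field. *Trans. Amer. Math. Soc.* **373**, 849–874.

Hochman, M. and T. Meyerovitch (2010). A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.* **171**, 2011–2038.

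Hol, C.W.J. and C.W. Scherer (2005). Sum of squares relaxations for robust polynomial semi-definite programs. In: *Proc. 16th IFAC World Congress*. Prague.

Hooper, P.K. (1966). The undecidability of the Turing machine immortality problem. *J. Symbolic Logic* **31**, 219–234.

Korda, M. (2026). Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.

Loría, A., E. Panteley, D. Popović and A.R. Teel (2005). A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems. *IEEE Trans. Aut. Contr.* **50**, 183–198.

Matiyasevich, Yu.V. (1993). *Hilbert's Tenth Problem*. MIT Press. Cambridge, MA.

Scherer, C.W. and C.W.J. Hol (2006). Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.* **107**, 189–211.

Shevchenko, I.O., J. Liu and X. Liu (2026). Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.

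Specker, E. (1949). Nicht konstruktiv beweisbare Sätze der Analysis. *J. Symbolic Logic* **14**, 145–158.

Sullivan, D. (1976). Cycles for the dynamical study of foliated manifolds and complex manifolds. *Invent. Math.* **36**, 225–255.

Vinter, R. (1993). Convex duality and nonlinear optimal control. *SIAM J. Control Optim.* **31**, 518–538.
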